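# Dynamic global asymptotic stability certificates for saturated linear feedbacks, and Sontag's double oscillator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a frequency-domain certificate of global asymptotic stability for locally stabilizing saturated linear feedbacks, when the plant has no exponentially unstable modes. It strictly extends the tests of Cristofaro and Zaccarian, and it requires neither their matching equality nor their restriction on Jordan blocks. The certificate can use ultimate bounds on the solutions, which must be established separately. By deriving such a bound, we prove that Sontag's saturated double oscillator, with gain $[1\ 1\ 2\ 1]$ and the standard saturation, is globally asymptotically stable. We also prove the conjecture of Cristofaro and Zaccarian on the globally stabilizing gains of the saturated integral oscillator.

## 1. Introduction

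A stabilizable linear plant admits a bounded globally stabilizing feedback exactly when none of its eigenvalues has positive real part [2, 3]. The feedback may have to be nonlinear, as Fuller showed for the triple integrator [4]. It is therefore delicate to decide whether the origin is globally asymptotically stable (GAS) for a given saturated linear loop

$$\dot x=A_0x-B\,\mathrm{sat}(Kx)=A_{c\ell}x+B\,\mathrm{dz}(Kx).\tag{1}$$

Here $x\in\mathbb R^n$, $A_{c\ell}=A_0-BK$ and $\mathrm{dz}(v)=v-\mathrm{sat}(v)$. The map $\mathrm{sat}$ is the componentwise projection onto a compact box $\mathcal U\subset\mathbb R^m$ with $0$ in its interior.

Plants containing a double integrator were treated in [5], and the planar oscillator in [6]. Cristofaro and Zaccarian [1] unified such cases through sign-indefinite quadratic forms in $(x,\mathrm{dz}(Kx))$. Their general test is [1, Thm. 2]. From it they derive a multi-input test based on a matching equality [1, Thm. 3], aimed at plants whose nonzero imaginary eigenvalues are semisimple.

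Two questions are left open in [1]. One is a conjectured description of all globally stabilizing gains for the integral oscillator. The other is the following example, attributed there to E. Sontag in the 1990s:

$$A_0=\begin{bmatrix}0&1&0&0\\0&0&1&0\\0&0&0&1\\-1&0&-2&0\end{bmatrix},\quad B=\begin{bmatrix}0\\0\\0\\1\end{bmatrix},\quad K=[1\ \ 1\ \ 2\ \ 1],\quad \mathcal U=[-1,1].\tag{2}$$

The closest result on (2) is due to Chitour [7], who proved by averaging that this plant has some globally stabilizing linear gain. His gains depend on a sufficiently small parameter, and his theorem does not decide (2).

We extend the tests of [1] and answer both questions. Theorem 1 certifies every loop certified by [1, Thms. 2 and 3], and it goes strictly further even when no information on solutions is used. Theorem 2 shows that (2) is GAS. Proposition 2 proves the conjecture.

The constraints that we combine are known. They are the Popov identity, the time-shift multipliers of O'Shea, Zames and Falb [8, 9], and the generalized sector condition of [10]. We combine them as integral quadratic constraints [11]; see [12] for plants with an integrator and [13] for regional analysis with dynamic multipliers. Our proof of Theorem 1 adapts the continuation idea of [11], applied to the initial state. The main new step is an explicit ultimate bound for (2). Without the constraint supplied by such a bound, no multiplier of our class certifies (2), as Proposition 3 shows.

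Section 2 introduces the multipliers, and Section 3 proves the certificate and compares it with [1]. Section 4 treats two single-input families. Section 5 is devoted to (2), and Section 6 concludes. Three scalar inequalities are proved in the appendix.

**Notation.** We write $\mathrm{He}(Q)=Q+Q^*$, and $\sigma(Q)$ is the spectrum of $Q$. Along solutions of (1),

$$v=Kx,\qquad u=\mathrm{sat}(v),\qquad q=\mathrm{dz}(v).$$

We set $G(s)=K(sI-A_0)^{-1}B$ and, when $m=1$, $\Phi(v)=\int_0^v\mathrm{sat}(s)\,ds$. The Fourier transform of $f$ is $\hat f$, and $\|f\|$ is its $L^2$ norm. For a bounded real function $\Pi$ we write $\Pi[f]=\frac1{2\pi}\int\Pi(\omega)|\hat f(\omega)|^2d\omega$.

## 2. Dynamic sector conditions

When a component of $q$ is nonzero, the same component of $u$ is locally constant at a saturation limit. Hence, for diagonal matrices $H$ and $T\succeq0$,

$$q^\top H\dot u=0\ \text{ a.e.},\qquad q^\top T(u-\mu)\ge0\ \text{ for all }\mu\in\mathcal U.\tag{3}$$

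Let $L\in\mathbb R^{m\times m}$, $\tau\in\mathbb R$ and $E\in\mathbb R^{m\times n}$. We call $(L,\tau,E)$ *admissible* if, for each $\varrho>0$, there is $t_\varrho\ge|\tau|$ such that all solutions with $|x(0)|\le\varrho$ satisfy

$$Lu(t+\tau)+Ex(t)\in\mathcal U\qquad\text{for all }t\ge t_\varrho .$$

A *multiplier* is a finite sum

$$Z(s)=sH+\sum_iT_i\left(I-L_ie^{\tau_is}+E_i(sI-A_0)^{-1}B\right),\tag{4}$$

where $H$ and $T_i\succeq0$ are diagonal and each $(L_i,\tau_i,E_i)$ is admissible.

Admissibility is automatic if $E_i=0$ and $L_i\,\mathcal U\subset\mathcal U$. We call $Z$ *global* when all of its triples are of this kind.

## 3. A frequency-domain certificate of GAS

The two standing assumptions of the next theorem are necessary for GAS.

**Theorem 1.** *Suppose that $A_0$ has no eigenvalue with positive real part and that $A_{c\ell}$ is Hurwitz. The origin of (1) is GAS if and only if there are a multiplier $Z$ and $\varepsilon>0$ such that*

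$$\mathrm{He}\big((I+G(j\omega))^*Z(j\omega)\big)\succeq\varepsilon I\qquad\text{for all real }\omega\text{ with }j\omega\notin\sigma(A_0).\tag{5}$$

The substance lies in sufficiency. For global multipliers, (5) involves only the system data. The converse uses state-dependent triples and does not give a decision procedure.

*Proof.* Assume (5). The domain of attraction $\mathcal A$ is open and nonempty because $A_{c\ell}$ is Hurwitz. It suffices to show that $\mathcal A$ is closed.

Fix $\varrho$, and a time $t_\varrho$ valid for all triples. Take $x(0)\in\mathcal A$ with $|x(0)|\le\varrho$. Constants $C$ below may depend on $\varrho$, but not on $x(0)$. Since $u$ is bounded, the assumption on $A_0$ gives $|x(t)|+|q(t)|\le C(1+t)^n$.

Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to $0$ up to $t_\varrho$ and to $1$ from $t_\varrho+1$ on. Then $q_a=\chi q$ is Lipschitz and has compact support. Let $x_a$ be the solution of $\dot x_a=A_{c\ell}x_a+Bq_a$ that vanishes up to $t_\varrho$, and set $u_a=Kx_a-q_a$. These signals decay exponentially and satisfy $\dot x_a=A_0x_a-Bu_a$. Thus, almost everywhere,

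$$\hat x_a=-(j\omega I-A_0)^{-1}B\hat u_a,\qquad \hat q_a=-(I+G)\hat u_a .$$

The remainders $x_b=x-x_a$ and $u_b=u-u_a$ satisfy

$$\dot x_b=A_{c\ell}x_b+B(1-\chi)q,\qquad u_b=Kx_b-(1-\chi)q .$$

Hence $|x_b|+|u_b|+|\dot u_b|\le Ce^{-\alpha t}$ for a fixed $\alpha>0$. By (3),

$$0\le\int_{t_\varrho}^\infty q_a^\top\Big(H\dot u+\sum_iT_i\big(u-L_iu(\cdot+\tau_i)-E_ix\big)\Big)dt .$$

The contribution of $(x_b,u_b)$ is at most $C$, because $q_a$ is polynomially bounded. By Parseval's identity and (5), the contribution of $(x_a,u_a)$ is at most $-\frac\varepsilon2\|u_a\|^2$. Therefore $\|u\|\le C$.

By continuous dependence on finite intervals, $u\in L^2$ also for every $x(0)$ in the closure of $\mathcal A$. For such a solution, $v(t+\cdot)\to0$ in measure on $[0,1]$ as $t\to\infty$, since $0$ is interior to $\mathcal U$. Variation of constants gives

$$v(t+s)-Ke^{A_0s}x(t)\to0\qquad\text{uniformly in }s\in[0,1].$$

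The functions $s\mapsto Ke^{A_0s}x(t)$ lie in a finite-dimensional space of continuous functions, where convergence in measure implies uniform convergence. So $v(t)\to0$. The loop is then eventually linear, and $x(t)\to0$. Thus $\mathcal A$ is closed.

Conversely, GAS implies uniform attraction of bounded sets, so $(0,0,K)$ is admissible. It gives $Z=I+G$, which satisfies (5) because $(I+G)^{-1}=I-K(sI-A_{c\ell})^{-1}B$ is bounded on the imaginary axis. ∎

We now compare with [1]. The decrease condition in [1, Thm. 2] asks for a symmetric $P_{11}$, a diagonal $P_{22}$, a diagonal $T_0\succeq0$ and $R\succ0$ such that

$$(x^\top P_{11}+q^\top P_{22}K)(A_{c\ell}x+Bq)+2q^\top T_0u+u^\top Ru\le0\tag{6}$$

for all vectors $x,q$, where $u=Kx-q$. The hypotheses of [1, Thm. 3 and Cor. 1] imply this condition, by [1, Lemma 4].

**Proposition 1.** *If $A_{c\ell}$ is Hurwitz and (6) holds, then (5) holds with the global multiplier $Z(s)=2T_0+sP_{22}$.*

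*Proof.* Take the Hermitian extension of (6) at $x=(j\omega I-A_{c\ell})^{-1}Bq$. Then $A_{c\ell}x+Bq=j\omega x$ and $Kx=u+q$, so (6) becomes $\mathrm{Re}(q^*Zu)\le-u^*Ru$. Since $q=-(I+G)u$, the left side of (5) is at least $2R$. ∎

## 4. Single-input results

### 4.1 Several oscillators

The inclusion in Proposition 1 is strict already for global multipliers and for plants within the scope of [1].

**Example 1.** Let $m=1$, and let $\sigma(A_0)$ consist of simple eigenvalues $\pm j\omega_1,\dots,\pm j\omega_p$, with $p\ge2$ and the $\omega_k$ rationally independent. Suppose that the residues $r_k$ of $G$ at $j\omega_k$ have positive real parts. We show that the gain $\delta K$ gives GAS for all small $\delta>0$.

The eigenvalue $j\omega_k$ moves to $j\omega_k-\delta r_k+O(\delta^2)$, so $A_0-\delta BK$ is Hurwitz. Choose $\beta>0$ and $\lambda<1$ with $|1-\beta r_k|<\lambda$ for all $k$. By Kronecker's theorem, the curve $\tau\mapsto(e^{j\omega_k\tau})_k$ is dense in the torus, so its convex hull contains the open unit polydisc. Hence there are finitely many $\tau_i$, and weights $\lambda_i\ge0$ with sum $\lambda$, such that the global multiplier

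$$Z(s)=1-\lambda+\sum_i\lambda_i(1-e^{\tau_is})$$

satisfies $Z(j\omega_k)=\beta r_k$ for all $k$. Then $\mathrm{Re}(\bar GZ)$ is bounded on the imaginary axis, and $\mathrm{Re}\,Z\ge1-\lambda$. So (5) holds for $\delta G$ when $\delta$ is small.

In contrast, a multiplier $2T_0+sP_{22}$ can satisfy (5) only if every $\bar r_k(2T_0+j\omega_kP_{22})$ is real. Thus (6) is infeasible unless the $p$ ratios $\mathrm{Im}\,r_k/(\omega_k\mathrm{Re}\,r_k)$ coincide.

### 4.2 The integral oscillator

Consider

$$\dot x_1=x_2,\qquad \dot x_2=-x_1+x_3,\qquad \dot x_3=-\mathrm{sat}(k_1x_1+k_2x_2+k_3x_3).\tag{7}$$

Sufficiency in the next statement is [1, Prop. 4]. Necessity was conjectured in [1, Rem. 2], where the authors suggest exploiting the indefiniteness of their Lyapunov candidate. We use that candidate as an instability certificate.

**Proposition 2.** *The origin of (7) is GAS if and only if $k_3>0$, $k_1+k_3>0$, $k_2k_3>k_1$ and $k_1\le0$. If the first three inequalities hold and $k_1>0$, then (7) has unbounded solutions.*

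*Proof.* The first three inequalities say that $A_{c\ell}$ is Hurwitz, so assume them. If $k_1\le0$, the global multiplier $Z=-k_1-k_2s$ gives $\mathrm{Re}(\overline{(1+G)}Z)=k_2k_3-k_1>0$, and Theorem 1 applies.

Let $k_1>0$ and set

$$V=\tfrac12(k_1^2+k_2^2)\big((x_1-x_3)^2+x_2^2\big)-\tfrac12k_1(k_1+k_3)x_3^2+k_2\Phi(v).$$

Differentiation gives $\dot V=k_1uv-k_2k_3u^2\ge c|v|-C$ with $c>0$. The pair $(K,A_0)$ is detectable and $\sigma(A_0)$ is imaginary, so the pair is observable. Since $u$ is bounded, $\int_t^{t+1}|v|\ge c'|x(t)|-C'$ with $c'>0$.

Consequently there is $\varrho$ such that $V(x(t+1))\ge V(x(t))+1$ whenever $|x(t)|\ge\varrho$. As $V$ is unbounded above on the $x_2$ axis, we may choose $V(x(0))>\max_{|x|\le\varrho}V(x)$. Induction gives $V(x(i))\ge V(x(0))+i$ for all integers $i\ge0$. ∎

## 5. Case study: Sontag's double oscillator

**Theorem 2.** *The origin of (1), (2) is GAS.*

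The characteristic polynomial of $A_{c\ell}$ is $s^4+s^3+4s^2+s+2$, which is Hurwitz. With $\zeta=1-\omega^2$ and $y=1/\zeta$,

$$1+G(j\omega)=1+2y-y^2+j\omega y.\tag{8}$$

We first show that a state-dependent triple is needed.

**Proposition 3.** *No global multiplier satisfies (5) for the data (2).*

*Proof.* A global multiplier has $|L_i|\le1$, so $\mathrm{Re}\,Z\ge0$. Condition (5) reads

$$(1+2y-y^2)\,\mathrm{Re}\,Z+\omega y\,\mathrm{Im}\,Z\ge\varepsilon/2 .$$

Dividing by $y^2$ and letting $\omega\to1$ gives $\mathrm{Re}\,Z(j)=0$. Every term with $T_i>0$ therefore has $L_ie^{j\tau_i}=1$. Hence $\tau_i\in\pi\mathbb Z$ and $L_ie^{3j\tau_i}=1$.

Near $\omega=1$ the first summand is nonpositive, so $y\,\mathrm{Im}\,Z>0$ on both sides of $1$. This forces $H=\mathrm{Im}\,Z(j)=0$. But then $Z(3j)=0$, contradicting (5). ∎

### 5.1 A half-period functional

Set $w=x_1+x_3$, $p=x_2+x_4$ and $z=-x_1+x_2-x_3+2x_4$. The loop becomes

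$$\dot v=z-u,\qquad \dot z=-v-w-2u,\qquad \dot w=p,\qquad \dot p=-w-u.\tag{9}$$

Write $W=\sqrt{w^2+p^2}$ and, for $t\ge\pi$,

$$V(t)=\int_{t-\pi}^t\Phi(v(s))\,ds+\frac\pi4W(t)^2.\tag{10}$$

Like the function used for the averaged system in [7], $V$ grows linearly in one oscillator and quadratically in the other. We do not need $V$ to be monotone. We will show that it eventually stays below $100$.

The argument uses the following functions of $\omega$, extended by continuity at $\pm1$:

$$\begin{aligned}
D&=(1+\cos\pi\omega)(1+2y-y^2)+\omega y\sin\pi\omega,\\
F_0&=1+2\cos\tfrac{\pi\omega}2,\qquad \Theta=\tfrac12(3-F_0^2)=-2\cos\tfrac{\pi\omega}2-\cos\pi\omega,\\
P&=\tfrac8{\pi^2}(1+\omega^2)y^2\cos^2\tfrac{\pi\omega}2,\qquad F=PF_0=1+\tfrac\pi2\zeta+\zeta^2F_2 .
\end{aligned}$$

The last equality defines $F_2$. It is regular at $\zeta=0$, since $P=1+O(\zeta^2)$ and $F_0=1+\frac\pi2\zeta+O(\zeta^2)$.

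**Lemma 1.** *For real $\omega\ne\pm1$:*

1. $D+0.09\,\Theta\ge0.4F^2$;
2. $1+\omega^2F_2\ge\frac12$;
3. $4000D+y^4+y^3-76y^2-252y+458\ge1$.

The proof is in the appendix.

We will compare solutions with *free motions*, that is, solutions of (9) with $u=0$. Given $t$, a superscript $\circ$ denotes the free motion through $x(t)$, parametrized so that $s=\pi/2$ corresponds to time $t$. Along it $W$ is constant, and

$$v^\circ(s)=a\cos s+b\sin s+\tfrac s2\,p^\circ(s),\qquad a=v^\circ(0),\quad b=z^\circ(0)-\tfrac12p^\circ(0).\tag{11}$$

We put $r=\sqrt{a^2+b^2}$. The impulse response of $G$ is $g(s)=(1+\frac s2)\cos s+\frac32\sin s$, and

$$v(t-\tau)=v^\circ(\tfrac\pi2-\tau)+\int_0^\tau g(s-\tau)u(t-s)\,ds.\tag{12}$$

Let $\kappa(s)=-g(s-\pi)$ on $[0,\pi]$ and $\kappa=0$ elsewhere. Elementary integration gives

$$D=1+\cos\pi\omega+\int_0^\pi\kappa(s)\cos\omega s\,ds,\qquad \int_0^\pi s\,\kappa(s)^2ds=4.57\ldots$$

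The Cauchy–Schwarz inequality then yields

$$\int_0^\pi s|\kappa(s)|\,ds<4.8.\tag{13}$$

For $\pi\le t_1<t_2$ we write $\ell=t_2-t_1$, $f=u\mathbf 1_{[t_1,t_2]}$ and $\Delta X=X(t_2)-X(t_1)$.

**Lemma 2.** *We have $\dot V\le\int|\kappa|$ and $\Delta V\le8-D[f]$.*

*Proof.* Equations (11) and (12) give $v(t)+v(t-\pi)=\frac\pi2p(t)-(\kappa*u)(t)$. Put $d(t)=u(t)+u(t-\pi)$. Using $\Phi(v)=uv-u^2/2$ and $\frac{d}{dt}W^2=-2up$, we find

$$\dot V=-q(t-\pi)\,d-\tfrac12d^2-u\,(\kappa*u).$$

The first term is nonpositive by (3), which proves the bound on $\dot V$. Next,

$$D[f]=\tfrac12\|f+f(\cdot-\pi)\|^2+\int f\,(\kappa*f).$$

The signal $f+f(\cdot-\pi)$ equals $d$ on $[t_1+\pi,t_2]$. Elsewhere it is bounded by $1$ and is nonzero on a set of measure at most $2\pi$. Also, $|\int f\,(\kappa*(u-f))|<4.8$ by (13). The claim follows from $\pi+4.8<8$. ∎

**Lemma 3.** *Suppose that $V(t)\le h$. Then, for every $\beta\ge0$,*

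$$\big|2v(t-\tfrac\pi2)-(1+\beta)w(t-\tfrac\pi2)\big|\le h+4.6+\beta+\beta^2/\pi.\tag{14}$$

*If $h\ge100$, then also*

$$r+4W(t)\le\tfrac23h.\tag{15}$$

*Proof.* Write $W=W(t)$. Since $|v|\le\Phi(v)+\frac12$,

$$\int_{t-\pi}^t|v|\le h+\tfrac\pi2-\tfrac\pi4W^2.\tag{16}$$

By (11), the integral of $v$ along a free motion over a window of length $\pi$ equals $2v-w$ at the midpoint. Apply this to the free motion through $x(t-\frac\pi2)$. The input changes the integral by at most $\int_{-\pi/2}^{\pi/2}|\Gamma|\le2+1$, where

$$\Gamma(s)=\int_0^sg=(\sin s+1-\cos s)+\tfrac s2\sin s .$$

Moreover, $|w(t-\frac\pi2)|\le W+1$ by variation of constants. The left side of (14) is thus at most $h+\frac\pi2+3+\beta+\beta W-\frac\pi4W^2$. Maximizing over $W$ gives (14).

By (12) and (13), the $L^1$ distance between $v$ and the free motion through $x(t)$, over $[t-\pi,t]$, is less than $4.8$. By Cauchy–Schwarz, $\int_{-\pi/2}^{\pi/2}|\frac s2p^\circ|\le1.01W$. Since $\int_{-\pi/2}^{\pi/2}|a\cos s+b\sin s|\,ds=2r$, equations (11) and (16) give

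$$2r+8W\le h+6.4+9.01W-\tfrac\pi4W^2\le h+32.3\le\tfrac43h.\qquad∎$$

### 5.2 An explicit ultimate bound

The function $D$ is positive at $\omega=1$ but negative at some other frequencies. The next lemma rests on the fact that, while $V$ stays in a high band, $u$ correlates strongly with a nearly resonant signal. This outweighs the negative part of $D$.

**Lemma 4.** *Let $h\ge100$. If $V\le h$ on $[t_1,t_2+\frac\pi2]$ and $V\ge0.65h$ on $[t_1,t_2]$, then*

$$\Delta V\le0.32h-0.003\,\ell.\tag{17}$$

*Proof.* **Step 1: use of the input bound.** Numbers $f_1,f_2,f_3\in[-1,1]$ satisfy $f_1f_2+f_2f_3+f_3f_1\ge-1$. This is the triangle inequality for correlations [14], and it suffices to check it at the vertices of the cube.

Apply it to $f(t-\frac\pi2)$, $f(t)$ and $f(t+\frac\pi2)$. All three products vanish unless $t\in[t_1,t_2]$, so integration gives $\Theta[f]\le\ell$. Let $\mathcal F$ be the convolution operator with symbol $F$. Lemma 2 and Lemma 1(1) give

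$$\Delta V\le8+0.09\,\ell-0.4\|\mathcal Ff\|^2.\tag{18}$$

The symbol $P$ has kernel $\frac2{\pi^2}(\pi-|s|)\cos s$ on $[-\pi,\pi]$. So $\mathcal F$ has an even kernel supported in $[-\frac{3\pi}2,\frac{3\pi}2]$.

**Step 2: two identities.** Define

$$J=\Phi(v)+vw+zp-p^2-\tfrac12w^2,\qquad Y=vp-zw+\tfrac12wp-\tfrac12W^2 .$$

By (9),

$$\dot J=-u^2-uw,\qquad \dot Y=\tfrac12W^2-uv+\tfrac32uw .$$

Let $I_1$, $I_2$ and $I_3$ be the integrals of $uv$, $\frac12W^2$ and $u^2$ over $[t_1,t_2]$. Then

$$-\int_{t_1}^{t_2}uw=\Delta J+I_3,\qquad I_1-I_2=-\Delta Y-\tfrac32\Delta J-\tfrac32I_3.\tag{19}$$

Integrate (10) over $[t_1,t_2]$, using $\Phi(v)\le uv$ and $\int_{t_1-\pi}^{t_1}\Phi(v)\le h$. This gives $0.65h\ell\le\pi I_1+\pi h+\frac\pi2I_2$, that is,

$$2I_1+I_2\ge\tfrac{1.3}\pi h\ell-2h.\tag{20}$$

**Step 3: a test signal.** Extend $x|_{[t_1,t_2]}$ to $\mathbb R$ by free motions. The extension $x^e$ solves (9) with input $f$. Put $\psi=v^e-w^e$.

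The function $F-1-\frac\pi2\zeta$ has double zeros at $\pm1$. So $\mathcal F$ acts on free motions as $1+\frac\pi2(\frac{d^2}{dt^2}+1)$. Along a free motion $\ddot\psi+\psi=-w^e$. Hence

$$\eta=\mathcal F\psi-v^e+(1+\tfrac\pi2)w^e$$

has compact support. The frequency responses from the input to $v$ and $w$ are $y^2-2y-j\omega y$ and $-y$. Applying $(\frac{d^2}{dt^2}+1)^2$ to $\eta$ and taking Fourier transforms therefore gives

$$\hat\eta=\big(\omega^2F_2-\tfrac\pi2-j\omega y(F-1)\big)\hat f .$$

Together with (19) and Lemma 1(2), this yields

$$\int\psi\,\mathcal Ff=\int f\,\mathcal F\psi=I_1+(1+\tfrac\pi2)\Delta J+(1+\omega^2F_2)[f]\ge I_1+(1+\tfrac\pi2)\Delta J+\tfrac12I_3.\tag{21}$$

Set $\gamma=3/(2h)\le0.015$. On $[t_1,t_2]$, (14) with $\beta=3$ gives $|v-2w|\le0.553h$. Since $\psi^2=v(v-2w)+w^2$ and $|v|\le uv+\frac14$, on this interval

$$\gamma\psi^2\le0.83\,(uv+\tfrac14)+0.015W^2.\tag{22}$$

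The rest of the support of $\mathcal Ff$ lies in two adjacent intervals of length $3\pi/2$ each. There, apply (11) and (15) at $t_1$ or $t_2$, with $|s|\le2\pi$. This gives $|\psi|\le r+W\sqrt{1+\pi^2}\le1/\gamma$.

Now integrate $(\mathcal Ff)^2\ge2\gamma\psi\,\mathcal Ff-\gamma^2\psi^2$ over $[t_1-\frac{3\pi}2,t_2+\frac{3\pi}2]$. By (21) and (22),

$$\|\mathcal Ff\|^2\ge\gamma\big(1.17I_1-0.03I_2+I_3+(2+\pi)\Delta J-0.2075\,\ell\big)-3\pi .$$

Write $1.17I_1-0.03I_2=0.38(2I_1+I_2)+0.41(I_1-I_2)$, and use (19) and (20). The remaining coefficient of $I_3$ is positive, so we drop that term. With $\lambda=\pi+1.385$ and $\Xi=\lambda J-0.41Y$, we obtain

$$\|\mathcal Ff\|^2\ge\gamma\big((0.1572h-0.2075)\ell-0.76h+\Delta\Xi\big)-3\pi.\tag{23}$$

**Step 4: endpoint terms.** Along free motions, $J-\Phi(v)$ is constant and $\dot Y=W^2/2$. Evaluating at $s=0$ in (11) gives, at either endpoint,

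$$J=\Phi(v)+aw^\circ(0)+bp^\circ(0)-\tfrac12W^2,\qquad Y=ap^\circ(0)-bw^\circ(0)+(\tfrac\pi4-\tfrac12)W^2 .$$

The vectors $(w^\circ,p^\circ)$ and $(p^\circ,-w^\circ)$ are orthogonal and have length $W$. Since $\sqrt{\lambda^2+0.41^2}<4.55$, (15) implies

$$|\Xi-\lambda\Phi(v)|\le4.55\,rW+2.4W^2\le\tfrac13(r+4W)^2\le\tfrac4{27}h^2 .$$

Also $0\le\Phi(v)\le|v|\le r+\frac\pi4W\le\frac23h$. Therefore $\Delta\Xi\ge-\frac8{27}h^2-3.02h$. Substituting in (23) and (18),

$$\Delta V\le14.1+0.178h-\Big(0.0943-\frac{0.125}h-0.09\Big)\ell .$$

For $h\ge100$ this implies (17). ∎

**Lemma 5.** *For every $\varrho>0$ there is $t_\varrho$ such that all solutions with $|x(0)|\le\varrho$ satisfy $V(t)\le100$ and $|v(t)-5w(t)|\le70$ for all $t\ge t_\varrho$.*

*Proof.* Choose $h\ge100$ so large that $V(\pi)\le0.65h$ for all these solutions and $0.02h\ge\frac\pi2\int|\kappa|$. Suppose that $V$ first reaches $0.98h$ at time $t_2$. By Lemma 2, $V\le h$ on $[\pi,t_2+\frac\pi2]$. Let $t_1$ be the last time before $t_2$ at which $V=0.65h$. Then (17) gives $0.33h\le0.32h$, which is false. So $V\le h$ on $[\pi,\infty)$.

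Now let $h\ge100$ be any number such that $V\le h$ on some $[t_0,\infty)$. If $V\ge0.65h$ held throughout $[t_0,t_0+224h]$, then (17) would give $\Delta V<-0.35h$, which is impossible. So $V$ falls below $0.65h$ within that interval. By the crossing argument above, it stays below $0.98h$ afterwards.

Repeating this step finitely many times gives $V\le100$ after a time depending only on $\varrho$. The second claim is (14) with $h=100$ and $\beta=9$. ∎

### 5.3 The certificate

*Proof of Theorem 2.* Let $E=\frac1{70}[-4\ \ 1\ \ {-3}\ \ 1]$, so that $Ex=(v-5w)/70$. By Lemma 5, $(0,0,E)$ is admissible. The triple $(-1,\pi,0)$ is admissible because $\mathcal U$ is symmetric.

Give these triples the weights $70/4000$ and $1$, respectively, and take $H=-0.097$. Then

$$Z(j\omega)=1+e^{j\pi\omega}-0.097\,j\omega+\frac{70-y^2-3y+j\omega y}{4000}.$$

Using (8) and $\omega^2y=y-1$, we get

$$\mathrm{Re}\big(\overline{(1+G)}\,Z\big)=D+\frac{y^4+y^3-76y^2-252y+458}{4000}.$$

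This is at least $1/4000$ by Lemma 1(3). Theorem 1 gives GAS. ∎

## 6. Conclusions

The tests of [1] correspond to multipliers that are affine in $s$. Time shifts give a strictly larger test, and ultimate bounds enlarge it enough to prove global asymptotic stability of Sontag's example. We have also determined all globally stabilizing linear gains of the integral oscillator. Theorem 2 concerns the gain and the symmetric saturation in (2), and we do not characterize the other stabilizing gains of that plant.

## Appendix. Proof of Lemma 1

All functions are even, so let $\omega\ge0$. Put $C=\cos\frac{\pi\omega}2$.

### Series in $\zeta$

The product formula for the cosine gives $C=\frac\pi4\zeta\varphi(\zeta)$, where

$$\varphi(\zeta)=\prod_{k\ge1}\Big(1+\frac\zeta{4k(k+1)}\Big)=\sum_{k\ge0}c_k\zeta^k,\qquad \varphi^2=\sum_{k\ge0}d_k\zeta^k .$$

Coefficients with negative index are zero. As a function of $\zeta$, $C$ solves $4(1-\zeta)C''-2C'+\frac{\pi^2}4C=0$. Hence $c_0=1$ and

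$$4k(k+1)c_k=2k(2k-1)c_{k-1}-\tfrac{\pi^2}4c_{k-2}.$$

To seven decimals:

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $c_k$ | 0.25 | 0.0221916 | 0.0010187 | 0.0000287 | 0.0000005 | 0.0000000 |
| $d_k$ | 0.5 | 0.1068832 | 0.0131332 | 0.0010591 | 0.0000606 | 0.0000026 |

The $d_k$ are elementary symmetric functions of positive numbers with sum $\frac12$. Thus, for $k\ge1$,

$$2k\,d_k\le d_{k-1},\qquad 0<2c_k\le d_k.\tag{24}$$

From $1+\cos\pi\omega=\frac{\pi^2}8\zeta^2\varphi^2$ and its derivative, the Taylor coefficients of $D$ in $\zeta$ are

$$D_k=\tfrac{\pi^2}8d_{k-2}-\tfrac\pi4(k+1-\pi)d_{k-1}+\tfrac\pi4(k+2-\tfrac\pi2)d_k .$$

They are positive by (24). In particular,

$$D\ge0.337+1.457\zeta+1.49\zeta^2\qquad(0\le\zeta\le1).\tag{25}$$

For $-8\le\zeta\le1$ all factors of $\varphi$ are nonnegative. So $1+\frac\zeta2\le\varphi^2\le e^{\zeta/2}$ and $\zeta(\varphi-1)\ge0$. Since $P=(1-\frac\zeta2)\varphi^2$,

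$$1-\tfrac14\zeta^2\le P\le1,\qquad F_0\ge1+\tfrac\pi2\zeta\qquad(\omega\le3).\tag{26}$$

For $\omega>1$ put $\nu=-y=1/(\omega^2-1)$. Then $P=\frac8{\pi^2}(\nu+2\nu^2)C^2$. Together with (26), this shows that $0\le P\le1$ for all $\omega$.

### Proof of item 1

The claim is equivalent to

$$D+0.135\ge(0.045+0.4P^2)F_0^2.\tag{27}$$

**The range $0\le\omega\le2$.** Here $-3\le\zeta\le1$. We prove the stronger bound

$$\rho:=D+0.135-0.445F_0^2\ge0.\tag{28}$$

For $k\ge1$, the Taylor coefficients of $\rho$ are $\rho_k=D_k-0.445(\pi c_{k-1}+\frac{\pi^2}4d_{k-2})$. With errors below $10^{-5}$,

$$(\rho_0,\dots,\rho_6)=(0.02710,\ 0.05984,\ 0.04573,\ 0.00014,\ -0.00240,\ -0.00038,\ -0.00003).$$

For $k\ge7$, the coefficient of $d_{k-2}$ in $\rho_k$ is $0.1357\ldots$ By (24), the terms in $d_{k-1}$ and $c_{k-1}$ sum to a number in $[-\frac\pi8d_{k-2},0]$. The term in $d_k$ lies in $[0,0.05d_{k-2}]$. Thus $|\rho_k|\le d_{k-2}/3$, and

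$$\sum_{k\ge7}|\rho_k\zeta^k|\le\tfrac49d_5|\zeta|^7\le3\cdot10^{-5}|\zeta|^7 .$$

Grouping the terms of degree $0$–$1$, $2$–$3$ and at least $4$ gives

$$\rho\ge0.026+0.06\zeta+0.045\zeta^2-0.003\zeta^4 .$$

For $|\zeta|\le1.5$ this is at least $0.026+0.06\zeta+0.038\zeta^2>0$. For $-3\le\zeta\le-1.5$, concavity gives $0.045|\zeta|-0.003|\zeta|^3\ge0.054$. Hence $\rho\ge0.026-0.006|\zeta|>0$.

**The range $2\le\omega\le3$.** Write

$$D=\alpha(1+\cos\pi\omega)-\beta\sin\pi\omega,\qquad \alpha=1-2\nu-\nu^2,\quad\beta=\omega\nu .$$

For $\omega\ge2$ both coefficients are positive, $\alpha$ increases and $\beta$ decreases. On a subinterval of $[2,3]$, we get a lower bound for $D$ by freezing $\alpha,\beta$ at the left endpoint.

In the first five rows below, that bound is decreasing, and we evaluate it at the right endpoint. In the last row we use its minimum $\alpha-\sqrt{\alpha^2+\beta^2}$.

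| interval | $\alpha\ge$ | $\beta\le$ | $D\ge$ |
|---|---|---|---|
| $[2,2.2]$ | 0.22222 | 0.66667 | $0$ |
| $[2.2,2.4]$ | 0.41134 | 0.57292 | $-0.007$ |
| $[2.4,2.5]$ | 0.53569 | 0.50421 | $0$ |
| $[2.5,8/3]$ | 0.58276 | 0.47620 | $-0.1211$ |
| $[8/3,2.75]$ | 0.64595 | 0.43637 | $-0.12$ |
| $[2.75,3]$ | 0.67201 | 0.41905 | $-0.12$ |

On $[2,2.5]$ we have $P\le0.451$ and $F_0^2\le1$, so the right side of (27) is below $0.127$. On $[2.5,2.75]$ we have $P\le0.11$ and $F_0^2\le0.172$, so it is below $0.009$. The table gives (27) in both cases.

On $[2.75,3]$ we have $P\le0.024$. Also $F_0^2\le1+2(1+\cos\pi\omega)-2\sin\pi\omega$, because $4C\le-2\sin\pi\omega$. Therefore

$$D+0.135-0.046F_0^2\ge0.089+0.58(1+\cos\pi\omega)-0.328\sin\pi\omega\ge0.669-\sqrt{0.58^2+0.328^2}>0 .$$

**The range $\omega\ge3$.** Here $P\le0.127C^2$, so $0.4F^2\le0.06C^2$. Also $\Theta=1-2C-2C^2$.

On $[3,4]$ we have $\sin\pi\omega\le0$ and $\alpha\ge47/64$. Hence

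$$D+0.09\Theta-0.4F^2\ge1.22C^2-0.18|C|+0.09>0 .$$

For $\omega\ge4$ we have $\alpha\ge0.86$ and $\beta\le4/15$. The same expression is then at least $1.48C^2-0.714|C|+0.09>0$.

### Proof of item 2

If $\zeta\le-4/\pi$, then $F\ge-1\ge1+\frac\pi2\zeta$, so $F_2\ge0$.

Otherwise $\omega<1.51$, and (26) gives $F_2\ge-\frac14\max(F_0,0)$. The function $F_0$ is $\pi$-Lipschitz, vanishes at $\frac43$, and is nonpositive on $[\frac43,1.51]$. Thus

$$\omega^2F_2\ge-\tfrac\pi4\max_{0\le\omega\le4/3}\omega^2(\tfrac43-\omega)>-0.28 .$$

### Proof of item 3

For $\omega<1$ we have $y\ge1$. Bounding $1/y$ and $1/y^2$ in (25) by their tangents at $y=7$ gives $4000D\ge3378-154y$. The expression in item 3 is then at least

$$(y-7)^2(y^2+15y+85)+49(y-7)+14\ \ge\ 101(y-7)^2+49(y-7)+14>8 .$$

For $\omega>1$ the expression equals $4000D+N(\nu)$, where $N(\nu)=\nu^4-\nu^3-76\nu^2+252\nu+458$. The polynomial $N$ is concave on $[0,3]$, with $N(0)=458$, $N(\frac18)>488$, $N(\frac12)>564$ and $N(3)=584$. There are five cases.

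- If $\nu\le\frac18$, then $D\ge-\beta^2/(2\alpha)\ge-9/94$. So $4000D>-384$, while $N\ge458$.
- If $\frac18\le\nu\le\frac13$, the second table gives $4000D>-485$, while $N>488$.
- If $\frac13\le\nu\le\frac12$, then $F_0\le-0.8$. So $D>0$ by (28), while $N>488$.
- If $\frac12\le\nu\le3$, then $4000D\ge-540$ by (28), while $N>564$.
- If $\nu\ge3$, then $F_0\ge1-\frac\pi6$ by (26), so $4000D>-137$ by (28). Moreover,
$$N=(\nu-6)^2(\nu^2+11\nu+20)+96(\nu-6)+314\ge62(\nu-6)^2+96(\nu-6)+314>276 .$$

In every case the sum is at least $1$. ∎
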